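\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\ee}{\mathbb E}
\newcommand{\pp}{\mathbb P}
\newcommand{\rr}{\mathbb R}
\newcommand{\zz}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lstar}{L^\star}
\newcommand{\fstar}{f^\star}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator{\reg}{Reg}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}
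\DeclareMathOperator*{\argmin}{argmin}

\title{Small-Loss Bounds Beyond Separated Classes:\\
The Optimal Exponent Is the Separation Depth Plus One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Oracle-efficient online learners stabilize an optimization oracle by perturbing it on auxiliary points that separate the function class. Block and Shetty showed that such separation yields small-loss bounds. We determine exactly what auxiliary points are worth. Suppose that an unknown class is separated by $n$ groups of points, on each of which it behaves like a known class $\cG$. Let $r$ be the number of rounds of polynomially many membership queries needed to identify a member of $\cG$, so that ordinary separation is the case $r=1$. We prove that the optimal regret of oracle-efficient learners is
\[
\sqrt{n^{r+1}\Lstar}+n^{r+1},
\]
up to an arbitrarily small change in the exponent and factors polynomial in $\log T$ and in the size parameter of $\cG$. The lower bound holds for every $\cG$ and for randomized, improper learners. Consequently, for families closed under products, a polynomial reduction from online learning to optimization exists if and only if $r$ is bounded, and in that case small-loss bounds are attainable too. The upper bound rests on an exact solver for a perturbed objective that the oracle cannot express. The lower bound rests on a method for hiding one hard instance inside another that multiplies the number of mistakes.
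\end{abstract}

\section{Introduction}

Optimization heuristics often succeed on classes that are hard to learn in the worst case. This has motivated the design of \emph{oracle-efficient} algorithms, which access a class $\cF$ only through Empirical Risk Minimization (ERM). In online learning such access is insufficient by itself: \citet{hazan2016computational} showed that about $\sqrt{|\cF|}$ time can be necessary.

The general positive results for adversarial data therefore give the learner side information. It knows a few points on which the members of $\cF$ differ, and it adds random losses on those points before calling the oracle \citep{syrgkanis2016efficient,dudik2020oracle,wang2022adaptive}. \citet{block2025small} unified these assumptions under the name $\rho$-separation. They showed that separation gives regret that scales with the loss $\Lstar$ of the best function in place of the horizon $T$. The question behind their work is how generally this can be done.

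Sufficient conditions cannot settle that question. A learner can usually synthesize exponentially many points, and it can choose among them after seeing what the oracle returns. It is not clear whether it needs a small separating set at all, or what it loses without one. We show that the answer is governed by one integer, the \emph{separation depth} $r$. This is the number of rounds of queries needed to identify a function from the points that the learner can synthesize. With $n$ groups of such points, we prove the following.

\begin{itemize}
\item A proper, oracle-efficient algorithm has regret of order $\sqrt{n^{r+1}\Lstar}+n^{r+1}$ (Theorem~\ref{thm:upper}). For $r\ge2$ this covers classes whose separating sets are all exponentially large.
\item No oracle-efficient algorithm has a smaller exponent, for \emph{any} side information of depth $r$ (Theorem~\ref{thm:lower}). The optimal exponent is thus always an integer or infinite (Theorem~\ref{thm:main}). Without computational constraints, exponent $1$ is attainable.
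\item For families closed under products, bounded depth is necessary and sufficient for online learning at polynomial cost (Corollary~\ref{cor:dichotomy}).
\end{itemize}

Section~\ref{sec:prelims} defines the model and Section~\ref{sec:main} states the results. Section~\ref{sec:techniques} derives them from three technical statements, which are proved in the appendices. Further related work appears in Appendix~\ref{app:related}.

\section{Prerequisite Notions and Separation Depth}\label{sec:prelims}

\subsection{Notions from Learning Theory}

\paragraph{Online Learning.}
Let $\cF\subseteq\{0,1\}^{\cX}$. In round $t\le T$ the learner sees $x_t\in\cX$, predicts $\widehat y_t\in\{0,1\}$, and then sees $y_t\in\{0,1\}$. The sequence is fixed in advance. We write $\ell_t(f)=|f(x_t)-y_t|$, $L_t=\sum_{s\le t}\ell_s$, $\Lstar=\min_{f\in\cF}L_T(f)$, and
\[
\reg_T=\sum_{t=1}^T|\widehat y_t-y_t|-\Lstar .
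\]
The sequence is \emph{realizable} if $\Lstar=0$. A \emph{proper} learner predicts $f_t(x_t)$ for some $f_t\in\cF$ chosen before it sees $x_t$.

\paragraph{Oracle Efficiency.}
An ERM oracle takes points $x_i$ with real weights $w_i$ and returns some minimizer of $\sum_iw_if(x_i)$ over $\cF$. The learner can evaluate the returned function, and must work however the oracle breaks ties. Its \emph{cost} is the worst-case total number of points that it submits, with each call counting at least one. Using sufficiently large weights, one call can also minimize subject to prescribed values of $f$ at given points, or detect that these values are infeasible.

\paragraph{Additional Notation.}
We write $[n]=\{1,\dots,n\}$ and $\zz_B$ for the integers modulo $B$. Logarithms are natural unless a base is shown.

\subsection{Key Notion: Separation Depth}

We model side information by a finite set $\cZ$ of \emph{probes} and a known class $\cG\subseteq\{0,1\}^{\cZ}$ of possible behaviors on them.

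\begin{definition}\label{def:instance}
A \emph{$\cG^n$-instance} consists of a domain $\cX\supseteq[n]\times\cZ$, a nonempty class $\cF\subseteq\{0,1\}^{\cX}$, an ERM oracle for $\cF$, and a sequence of examples, such that $f\mapsto(f(1,\cdot),\dots,f(n,\cdot))$ maps $\cF$ injectively into $\cG^n$. The learner knows $\cG$, $n$ and $T$, but not $\cF$. It may submit to the oracle any point of $[n]\times\cZ$ and any example that it has been shown.
\end{definition}

The $n$ groups may be tasks, output heads, or bidders with individual prices. The class $\cF$ can couple them arbitrarily, and nothing is assumed about its behavior on the data. If $\cZ$ is a single point and $\cG=\{0,1\}$, Definition~\ref{def:instance} says exactly that the learner is given a separator set of size $n$ \citep{goldman1993exact,syrgkanis2016efficient}.

\begin{definition}
An \emph{$(r,q)$-separator} for $\cG$ is a deterministic strategy that queries an unknown $g\in\cG$ at $q$ probes in each of $r$ rounds, choosing the probes from the answers in earlier rounds, such that distinct members of $\cG$ give distinct answer sequences.

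A \emph{family} is a sequence of classes $\cG_d\subseteq\{0,1\}^{\cZ_d}$ with $|\cG_d|\ge2$ and $\log|\cG_d|,\log|\cZ_d|\le\poly(d)$. Its \emph{separation depth} is the least $r$ for which every $\cG_d$ has an $(r,\poly(d))$-separator, or $\infty$ if there is none.
\end{definition}

Depth one is the same as $\rho$-separation with $\rho\ge1/\poly(d)$. Indeed, if distinct functions are $\rho$ apart in $L^2(\mu)$, then $O(\rho^{-2}\log|\cG|)$ samples from $\mu$ form a separator set with positive probability. Conversely, the uniform measure on a separator set of size $q$ has $\rho\ge q^{-1/2}$.

Every depth occurs. For $u\in(\{0,1\}^d)^r$, let $g_u$ answer the probe $(v_1,\dots,v_{j-1};l)$ with bit $l$ of $u_j$ if $v=(u_1,\dots,u_{j-1})$, and with $0$ otherwise. This class has an $(r,d)$-separator. Against $r-1$ rounds with fewer than $2^d$ probes in total, an adversary can choose $u_j$ in round $j$ so that no address probed so far begins with $(u_1,\dots,u_j)$. Then $u_r$ stays unknown, so the depth is exactly $r$. Thresholds on $[2^d]$ have infinite depth, because $r$ rounds of $q$ probes have at most $(q+1)^r$ outcomes.

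\section{Main Results}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $(\cG_d)$ be a family of separation depth $r\in\{1,2,\dots,\infty\}$. For each of the following guarantees, the infimum of the exponents $a\ge0$ for which a learner of cost $\poly(n,d,T)$ achieves it on all $\cG_d^n$-instances is exactly $r+1$.
\begin{enumerate}
\item[(i)] At most $n^a\cdot\poly(d,\log T)$ expected mistakes on realizable sequences.
\item[(ii)] $\ee[\reg_T]\le\sqrt{n^aT}\cdot\poly(d,\log T)$.
\item[(iii)] $\ee[\reg_T]\le(\sqrt{n^aL}+n^a)\cdot\poly(d,\log T)$ whenever the learner is given a bound $L\ge\Lstar$.
\end{enumerate}
\end{theorem}

Call a family \emph{closed under products} if, for all $n$ and $d$, some $\cG_{d'}$ with $d'\le\poly(n,d)$ has a subclass that becomes $\cG_d^n$ once constant and repeated probes are deleted. This holds when the representation can use a few input bits to select among $n$ functions.

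\begin{corollary}\label{cor:dichotomy}
For a family closed under products, the following are equivalent.
\begin{enumerate}
\item[(a)] For some $c>0$, a learner of cost $\poly(d,T)$ makes at most $\poly(d)\,T^{1-c}$ expected mistakes on all realizable $\cG_d$-instances.
\item[(b)] A proper learner of cost $\poly(d,T)$, given $L\ge\Lstar$, has expected regret at most $\poly(d,\log T)(1+\sqrt L)$ on all $\cG_d$-instances.
\item[(c)] The family has finite separation depth.
\end{enumerate}
\end{corollary}

Both statements follow from the two non-asymptotic theorems below; see Appendix~\ref{app:misc}. They concern reductions that work for every $\cF$ consistent with the side information. They do not rule out algorithms that exploit the internal structure of a particular $\cF$, and they do not determine the $\poly(d)$ factors.

\subsection{An Oracle-Efficient Algorithm for Every Depth}

Fix an $(r,q)$-separator and run it on each group. Let $c_{i,j}(f)\in\{0,1\}^q$ be the answers of $f$ in group $i$ and round $j$. These $nrq$ \emph{code bits} determine $f$. For a large absolute constant $C_0$ and a parameter $\eta>0$, set
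\[
\lambda=C_0\log(2nrqT),\qquad \kappa=64nrq^2\lambda^2,\qquad \eta_j=\eta\,\kappa^{r-j}.
\]
In each round the algorithm draws fresh vectors $\xi_{i,j}\in\rr^q$ with independent standard Laplace entries, and aims to play
\begin{equation}\label{eq:ftpl}
f_t=\argmin_{f\in\cF}L_{t-1}(f)+\omega(f),\qquad
\omega(f)=\sum_{i=1}^n\sum_{j=1}^r\eta_j\langle\xi_{i,j},c_{i,j}(f)\rangle .
\end{equation}
For $r\ge2$ this is not an ERM problem, since the probes on which $f$ is perturbed depend on $f$. We compute $f_t$ with the search procedure of Appendix~\ref{app:solver}.

\begin{theorem}\label{thm:upper}
Suppose that $\cG$ has an $(r,q)$-separator, and let $\Lambda=n^{r+1}(64rq^2\lambda^2)^r$. For every $L\ge0$ there is a proper learner of cost $\poly(n,r,q,T)$ such that, on every $\cG^n$-instance with $\Lstar\le L$,
\[
\ee[\reg_T]\le5\sqrt{\Lambda L}+3\Lambda+1 .
\]
\end{theorem}

The degree of the polynomial cost does not depend on $r$. If the separator runs in polynomial time, then so does the learner, counting real arithmetic and evaluations at unit cost. The bound $L$ is used only to tune $\eta$.

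\paragraph{Comparison to \citet{block2025small}.}
For a separator set of size $n$ we have $\rho=n^{-1/2}$ and $\log|\cF|\le n$. Their Theorem~1 then gives $\widetilde O(n\sqrt{\Lstar}+n^2)$, which agrees with our case $r=1$. For the depth-two example above, every separating measure has $\rho\le2^{-d/2}$. Their bound is then exponential in $d$, while Theorem~\ref{thm:upper} is polynomial.

\subsection{A Matching Lower Bound for Every Class}

\begin{theorem}\label{thm:lower}
For every integer $r\ge1$ and real $a<r+1$ there is a constant $C$ with the following property. Let $Q\ge\max\{3,n,\log|\cZ|,\log|\cG|\}$, and suppose that $\cG$ has no $(r-1,q)$-separator with $q\le Q^C$. Let $M\le n^a/(C\log^CQ)$ be a positive integer, and let $h$ be an odd positive integer with $T=Mh\le Q$. Then for every learner of cost at most $Q$ there is a $\cG^n$-instance of length $T$ with
\[
\Lstar\le L:=\frac{M(h-1)}2
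\qquad\text{and}\qquad
\ee[\reg_T]\ge\frac{\sqrt{MT}}3=\frac{\sqrt{2ML+M^2}}3 .
\]
\end{theorem}

The learner may be randomized and improper, and may use unlimited computation between calls. The oracle is exact and breaks ties by a fixed order on $\cF$, unknown to the learner. Taking $h=1$ gives a realizable sequence on which a third of the predictions are wrong. For $r=1$ the hypothesis only says that $|\cG|\ge2$. So the exponent in the bound of \citet{block2025small} quoted above is optimal, even at cost $\exp(n^{o(1)})$.

\paragraph{Comparison to \citet{wu2026complexity}.}
The closest lower bound is that of \citet{wu2026complexity}. He constructs transductive instances on which polynomially many ERM calls force $\Omega(\sqrt{T\log|\cF|})$ mistakes. There the data are among the points known in advance, so the number of mistakes cannot exceed the number of those points. Our bound is nearly quadratic in that number already for $r=1$. It gains a factor $n$ with each further round, and it applies to every $\cG$ rather than to a class built for the purpose. We use two ideas that appear in his proof: hiding a random set behind one that meets every halfspace of large measure, and comparing the true execution with one that uses a restricted oracle.

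\subsection{Privacy}

\citet{block2025small} derive private learning and small-loss bounds from the same stability property. Beyond depth one the two tasks behave differently. Given an $(r,q)$-separator and a dataset, choose the code bits one at a time. For each bit, compute the two constrained minima of the total loss, and choose among the feasible values by the exponential mechanism with budget $\eps'=\eps/(nrq)$. A step with gap $\Delta$ loses at most $\Delta e^{-\eps'\Delta/2}\le1/\eps'$ in expectation. This standard self-reduction is $\eps$-differentially private and has expected excess total loss at most $(nrq)^2/\eps$.

In particular, if $\cG_d$ consists of thresholds on $[2^d]$, binary search gives private learning of $\cG_d^n$-instances at polynomial cost. By Theorem~\ref{thm:main}, no online learner of polynomial cost has a polynomial mistake bound on the same instances.

\section{Analysis Techniques}\label{sec:techniques}

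\subsection{Stability and the Upper Bound}

Fix a loss $L_0:\cF\to\rr$, let $\Omega=L_0+\omega$, and let $\fstar$ minimize $\Omega$. The minimizer is almost surely unique because distinct functions have distinct codes. Write $\gap(f)=\Omega(f)-\Omega(\fstar)$. The next lemma is the translation argument of \citet{kalai2005efficient} and \citet{neel2019heuristics}, applied to a subset of the bits.

\begin{lemma}\label{lem:shift}
Let $I$ be a set of code bits, let $c_I(f)$ be their values on $f$, and let $\Delta\ge0$. Put $\theta=\Delta\sum_{(i,j,l)\in I}1/\eta_j$. For every $p\in\{0,1\}^I$,
\[
\pp\big(\exists f:\ \gap(f)\le\Delta,\ c_I(f)=p\big)\le e^{\theta}\,\pp\big(c_I(\fstar)=p\big).
\]
In particular, $\ee\,|\{c_I(f):\gap(f)\le\Delta\}|\le e^\theta$.
\end{lemma}

\begin{proof}
Add $(1-2p_{i,j,l})\Delta/\eta_j$ to the noise on each bit $(i,j,l)\in I$. Up to a constant common to all functions, this raises $\Omega(f)$ by $\Delta$ times the Hamming distance between $c_I(f)$ and $p$. It therefore maps the event on the left into the event that a minimizer has pattern $p$. The Laplace density changes by a factor of at most $e^\theta$. Summing over $p$ gives the last claim.
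\end{proof}

We use the first inequality to control regret and the second to control running time.

\begin{proposition}\label{prop:solver}
There is a procedure of cost $\poly(n,r,q,T)$ that always returns a member of $\cF$, and that returns the minimizer in \eqref{eq:ftpl} with probability at least $1-1/T$ over $\xi$ and its own randomness.
\end{proposition}

A direct enumeration of the nearly optimal first-round answers would require $\eta_j/\eta_{j+1}\approx n^2$, giving exponent $2r$. To work with a ratio of about $n$, the procedure determines the code of $\fstar$ on random subsets of growing size. Each subset locates $\fstar$ more accurately, which improves the ERM approximation of $\omega$ enough to handle the next subset.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\eps=\min\{1,\sqrt{\Lambda/L}\}$ and $\eta=2nq/\eps$, and let $p_t$ be the law of the exact minimizer $f_t$. A minimizer of $L_{t-1}+\omega$ has gap at most $1$ for $L_t+\omega$. Lemma~\ref{lem:shift} with all the bits therefore gives $p_t(f)\le e^\eps p_{t+1}(f)$ for every $f$.

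The be-the-leader inequality \citep{kalai2005efficient} states that, for a fixed $\omega$,
$\sum_t\ell_t(f_{t+1})\le\Lstar+\max\omega-\min\omega$. Also $\ee[\max\omega-\min\omega]\le2nq\eta_1\le\Lambda/\eps$. Hence the exact minimizers have expected loss at most
\[
e^\eps(\Lstar+\Lambda/\eps)\le\Lstar+2\eps L+3\Lambda/\eps\le\Lstar+5\sqrt{\Lambda L}+3\Lambda .
\]
Failures of the procedure in Proposition~\ref{prop:solver} add at most $1$.
\end{proof}

\subsection{Trees and Ladders}

The lower bound begins by finding the same structure inside every class of large depth. Fix an integer $B\ge2$ and let $\Sigma_j=\zz_B^{j-1}\times\zz_2$. We view this group as the set of leaves of a tree whose \emph{nodes} are the prefixes of lengths $0,\dots,j-1$. A function $\varphi:\Sigma_j\to\rr$ \emph{splits} a node if it is nonconstant on the leaves below that node. It is \emph{$P$-simple} if it splits at most $P$ nodes of each length.

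Let $\sigma=\lceil\log_2|\cZ|\rceil+1$. A \emph{$j$-tree} in $\cG$ is an injection $\iota:\Sigma_j\to\cG$ such that, for every probe $z$, the function $u\mapsto\iota(u)(z)$ is $\sigma^{j-1}$-simple. Thus a $1$-tree is a pair of distinct functions.

\begin{proposition}\label{prop:tree}
If $\cG$ contains no $r$-tree, then it has an $(r-1,q)$-separator with $q\le16|\Sigma_r|^5\log|\cG|+1$.
\end{proposition}

On a product of trees, the probe part of an ERM objective is a sum of simple functions. We therefore define the family of \emph{tests}
\[
\cH(j,n,P)=\Big\{\big\{u\in\Sigma_j^n:\textstyle\sum_i\varphi_i(u_i)<x\big\}\ :\ x\in\rr,\ \text{each $\varphi_i$ is $P$-simple}\Big\}.
\]

\begin{definition}
Let $\cH$ be a family of subsets of a finite set $U$. An \emph{$(M,\eps)$-ladder} for $\cH$ is a sequence of \emph{rungs} $(A_t^0,A_t^1)_{t\le M}$, adapted to a filtration $(\mathfrak F_t)$ on a finite probability space, with two properties.
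\begin{itemize}
\item The $2M$ sets $A_t^\beta\subseteq U$ are nonempty and pairwise disjoint.
\item For every $t$ and $H\in\cH$, on the event that $H$ misses $A_t^0$ or misses $A_t^1$,
\[
\pp\big(H\text{ meets a rung later than }t\mid\mathfrak F_t\big)\le\eps .
\]
\end{itemize}
\end{definition}

In words, even with full knowledge of the past, one cannot find an objective on which a future rung is likely to beat either half of the present one.

\begin{proposition}\label{prop:ladder}
For every $r\ge1$ and $a<r+1$ there is $C\ge1$ such that the following holds. For all $n,P\ge1$, $\eps\in(0,1/2]$ and $B\ge(2nP)^C$, the family $\cH(r,n,P)$ has an $(M,\eps)$-ladder with $M\ge n^a/(C\log^C(B/\eps))$.
\end{proposition}

The proof, in Appendix~\ref{app:ladder}, places a ladder in a larger space so that a test that reaches any part of a copy is fairly likely to reach all of it. An unused copy can then hide among partly used ones, and the ladder can be replayed nearly $n$ times. There are two ways to arrange this. One takes parities of randomly paired symbols and squares the dimension. It changes the exponent from $a$ to $1+a/2$, and so reaches every exponent below $2$. The other uses one level of the tree and changes $a$ to nearly $a+1$.

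\subsection{From Ladders to Regret}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $P=Q\sigma^{r-1}$, $\eps=1/(100Q^2)$, and the least $B$ allowed by Proposition~\ref{prop:ladder}. Then $B\le Q^{O(1)}$, with a constant depending only on $r$ and $a$. If $C$ is large enough, Proposition~\ref{prop:tree} gives an $r$-tree $\iota$ in $\cG$. Proposition~\ref{prop:ladder} gives an $(M,\eps)$-ladder for $\cH(r,n,P)$, after discarding extra rungs at the end.

\emph{The instance.} Add points $x^1,\dots,x^M$ to $[n]\times\cZ$. The sequence has $M$ blocks, and block $t$ presents $x^t$ a total of $h$ times. All labels are fair coins, independent of one another and of the ladder. Let $\bar y_t$ be the majority label in block $t$. For every $u\in A_t^\beta$, the class $\cF$ contains the function
\[
f_u(i,z)=\iota(u_i)(z),\qquad
f_u(x^s)=\begin{cases}\bar y_s&s<t,\\ \beta&s=t,\\ 0&s>t.\end{cases}
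\]
This is a $\cG^n$-instance because the sets $A_t^\beta$ are disjoint and $\iota$ is injective. The oracle breaks ties in favor of earlier rungs, and then by a fixed order on $\Sigma_r^n$.

Functions from $A_M^{\bar y_M}$ agree with every majority, so $\Lstar\le M(h-1)/2$ always. By Khintchine's inequality, a sum of $h$ random signs has expected absolute value at least $\sqrt{h/2}$. Hence $\ee\Lstar\le T/2-M\sqrt{h/8}$.

\emph{A reference execution.} Run the learner with the same coins and labels, but during block $t$ let the oracle minimize only over rungs $1,\dots,t$. We may assume that the learner respects its budget whatever answers it receives. Functions in these rungs depend on the labels only through $\bar y_1,\dots,\bar y_{t-1}$. Each label is thus independent of the prediction made for it, and the expected loss is $T/2$.

\emph{Comparing the executions.} Condition on the coins and the labels. Consider a query made in block $t$ of the reference execution. Its probe part has the form $\Phi(u)=\sum_i\varphi_i(u_i)$. Each $\varphi_i$ is a combination of at most $Q$ probes and so is $P$-simple. Every function in a later rung agrees on $x^1,\dots,x^t$ with the functions of $A_t^{\bar y_t}$. The true oracle can therefore give a different answer only if a later rung meets the test
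\[
H=\Big\{u:\Phi(u)<\min_{v\in A_t^{\bar y_t}}\Phi(v)\Big\}.
\]
This test misses $A_t^{\bar y_t}$. Moreover, the reference execution through block $t$ is $\mathfrak F_t$-measurable. So each of the at most $Q$ queries has probability at most $\eps$ of a different answer, and the executions coincide except with probability $Q\eps$. It follows that
\[
\ee[\reg_T]\ge M\sqrt{h/8}-TQ\eps\ge M\sqrt{h/8}-\tfrac1{100}\ge M\sqrt h/3 .
\]
Some fixed instance attains this average.
\end{proof}

\appendix

\section{Related Work}\label{app:related}

\paragraph{Oracle-efficiency in online learning.}
Follow the Perturbed Leader was developed as a reduction to optimization by \citet{kalai2005efficient}. The passage from multiplicative stability to small-loss bounds comes from \citet{hutter2004prediction} and \citet{abernethy2019online}. It was made oracle-efficient by \citet{wang2022adaptive} and \citet{block2025small}, who perturb on a fixed set of points. A separate line of work constrains the adversary and leaves the class unrestricted \citep{block2022smoothed,haghtalab2022oracle,buzaglo2026oracle,voitovych2026oracle}. Learning from an ERM oracle without side information is studied by \citet{assos2023online}, \citet{kozachinskiy2024simple} and \citet{attias2025tradeoffs,attias2026regret}.

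Chains in which the oracle returns the function that will fail soonest go back to \citet{hazan2016computational}, and our ladders are a version that withstands probes. Converting mistakes to regret by blocks of random labels is due to \citet{ben2009agnostic}.

\paragraph{Query learning and privacy.}
Parallel rounds of queries were studied by \citet{bshouty1992exact}. The greedy step in Appendix~\ref{app:tree} adapts the usual splitting argument for membership queries \citep[see][]{hegedus1995generalized}, applying it to trees in place of functions. \citet{neel2019heuristics} used separator sets for private learning. \citet{bun2020computational} separated efficient private learning from efficient online learning under a cryptographic assumption, without an ERM oracle.

\section{Proof of Proposition \ref{prop:solver}}\label{app:solver}

For $r=1$ one oracle call suffices, so let $r\ge2$. Write $\Omega=L_{t-1}+\omega$.

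\paragraph{Linearization.}
An \emph{item} is a pair $e=(i,j)$ with $i\in[n]$ and $1\le j<r$. Its value on $f$ is $(c_{i,1}(f),\dots,c_{i,j}(f))$, and its weight is $w_e=q\lambda\eta_{j+1}$. The \emph{pattern} of $f$ on a set $J$ of items is the list of their values. Let $\dist(f,g)$ be the total weight of the items on which $f$ and $g$ differ. This is a pseudometric.

For $g\in\cF$, define $\Omega^g(f)$ like $\Omega(f)$, except that in each group and round $f$ is evaluated on the probes that the separator asks of $g$. Up to a constant, $\Omega^g$ is an ERM objective. Its first-round terms are exact. Its term $(i,j+1)$ is exact whenever $f$ and $g$ agree on item $(i,j)$. So if all noise entries have absolute value at most $\lambda$, then
\begin{equation}\label{eq:lin}
|\Omega^g(f)-\Omega(f)|\le\dist(f,g)\qquad\text{for all }f,g\in\cF.
\end{equation}

\paragraph{Random sets of items.}
Let $\Delta_s=2^{-s}\sum_ew_e$, and let $S$ be the least index with $\Delta_S<\min_ew_e$. Then $S=O(r\log\kappa)$. Put $N=9ST$. For $1\le s\le S$, define
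\[
p_{e,s}=\begin{cases}\min\{1,\lambda w_e/\Delta_s\}&\text{if }w_e\ge\Delta_s/(2nr),\\0&\text{otherwise.}\end{cases}
\]
Draw independent uniform variables $U_e\in(0,1)$. Let $J_s=\{e:U_e\le p_{e,s}\}$ and $J_0=\emptyset$. These sets increase with $s$, and $J_S$ contains all items. Finally, let $\cN_s=\{f:\gap(f)\le8\Delta_s\}$.

\begin{lemma}\label{lem:good}
With probability at least $1-1/T$, inequality \eqref{eq:lin} holds and, for all $1\le s\le S$,
\begin{enumerate}
\item[(G1)] the members of $\cN_s$ have at most $N$ patterns on $J_s$;
\item[(G2)] every $f\in\cN_s$ that agrees with $\fstar$ on $J_s$ satisfies $\dist(f,\fstar)\le\Delta_s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $s$. Let $J=J_s$, let $J'$ be an independent copy, and let $Y$ be the number of patterns of $\cN_s$ on $J\cup J'$. For $e=(i,j)$ put
\[
\theta_e=\frac{16q\Delta_s}{\eta_j}=\frac{16q^2\lambda\Delta_s}{\kappa w_e}.
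\]
Since $\sum_{j'\le j}1/\eta_{j'}\le2/\eta_j$, Lemma~\ref{lem:shift} gives $\ee[Y\mid J,J']\le\exp(\sum_{e\in J\cup J'}\theta_e)$. If $p_{e,s}>0$, then $\theta_e\le1$ and $p_{e,s}\theta_e\le1/(4nr)$. Therefore
\[
\ee Y\le\prod_e\big(1+2p_{e,s}(\exp(\theta_e)-1)\big)\le\exp\Big(4\sum_ep_{e,s}\theta_e\Big)\le3 .
\]
By Markov's inequality, (G1) fails at $s$ with probability at most $3/N$.

For (G2) we use double sampling \citep{haussler1987nets}. Let $D_f$ be the set of items on which $f$ differs from $\fstar$, and suppose that $f$ violates (G2). Items with $p_{e,s}=0$ have total weight at most $\Delta_s/2$. No item of $D_f$ has $p_{e,s}=1$, since $D_f$ misses $J$. Hence $\sum_{e\in D_f}p_{e,s}\ge\lambda/2$. As $\lambda\ge16$, Chebyshev's inequality gives $|D_f\cap J'|\ge\lambda/4$ with conditional probability at least $1/2$.

Now condition on $\xi$, $J\cup J'$ and $J\cap J'$. There are at most $Y$ sets $D_f\cap(J\cup J')$ with $f\in\cN_s$. Each item of the symmetric difference belongs to $J$ independently with probability $1/2$. So each of these sets of size at least $\lambda/4$ misses $J$ with probability at most $2^{-\lambda/4}$. It follows that (G2) fails at $s$ with probability at most $2\cdot2^{-\lambda/4}\,\ee Y$.

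The total failure probability is at most $nrq\exp(-\lambda)+3S/N+6S\,2^{-\lambda/4}$. This is at most $1/T$ when $C_0$ is large.
\end{proof}

\paragraph{The procedure.}
Start with a list containing one arbitrary oracle answer. For $s=0,\dots,S-1$, do the following.
\begin{enumerate}
\item For each $g$ in the list, restrict to the functions that agree with $g$ on $J_s$. Assign the remaining code bits of $J_{s+1}$ one at a time, earlier rounds first. After each bit, keep the $N$ feasible partial assignments with the smallest constrained minimum of $\Omega^g$, or all of them if there are fewer. Record a minimizer for each complete assignment that is kept.
\item Among all recorded functions, keep one of least $\Omega$ for each pattern on $J_{s+1}$. The at most $N$ of these with least $\Omega$ form the new list.
\end{enumerate}
At the end, for each $g$ in the list, minimize $\Omega^g$ among the functions that agree with $g$ on all items. Return the result with least $\Omega$.

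Step~1 is in the spirit of \citet{lawler1972procedure}. Because earlier rounds are assigned first, every partial assignment prescribes the values of $f$ at known probes. Each constrained minimum is therefore one oracle call. There are $O(SN^2nrq)$ calls, each of size $O(T+nrq)$.

\paragraph{Correctness.}
Assume the event of Lemma~\ref{lem:good}. We first show that, for $0\le s\le S$,
\begin{equation}\label{eq:growth}
f\text{ agrees with }\fstar\text{ on }J_s\quad\Longrightarrow\quad\dist(f,\fstar)\le\max\{\Delta_s,\gap(f)/4\}.
\end{equation}
All distances are at most $\Delta_0$. If $\dist(f,\fstar)>\Delta_s$, there is thus $1\le s'\le s$ with $\Delta_{s'}<\dist(f,\fstar)\le2\Delta_{s'}$. By (G2), $f\notin\cN_{s'}$, so $\gap(f)>8\Delta_{s'}\ge4\dist(f,\fstar)$. This proves \eqref{eq:growth}.

We claim that after $s$ stages the list contains a function $g$ that agrees with $\fstar$ on $J_s$ and has $\dist(g,\fstar)\le\Delta_s$. This is trivial for $s=0$. Given such a $g$, let $f$ agree with it on $J_s$ and satisfy $\Omega^g(f)\le\Omega^g(\fstar)$. By \eqref{eq:lin} and \eqref{eq:growth},
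\[
\gap(f)\le\dist(f,g)+\dist(\fstar,g)\le\max\{\Delta_s,\gap(f)/4\}+2\Delta_s .
\]
Thus $\gap(f)\le3\Delta_s$, and $f\in\cN_{s+1}$.

By (G1), at most $N$ partial assignments of each length in Step~1 have value at most $\Omega^g(\fstar)$. The assignment of $\fstar$ is one of them, so it is always kept, and its recorded minimizer lies in $\cN_{s+1}$. In Step~2, the representative of this pattern, and every function with no larger $\Omega$, lies in $\cN_{s+1}$. By (G1) the representative survives, and by (G2) it is within $\Delta_{s+1}$ of $\fstar$. This proves the claim.

For $s=S$, the function $g$ agrees with $\fstar$ on all items. Then $\Omega^g=\Omega$ on the final constraint set, and the procedure returns $\fstar$. \qed

\section{Proof of Proposition \ref{prop:tree}}\label{app:tree}

Let $R=|\Sigma_r|$ and $\alpha=1/(4R^2)$. Suppose that $V\subseteq\cG$ contains no $(j+1)$-tree, where $1\le j<r$. We find at most $\alpha^{-2}R\log|\cG|+1$ probes such that every $j$-tree in $V$ is nonconstant on one of them. After these probes are queried, the functions of $V$ consistent with the answers contain no $j$-tree. Applying this for $j=r-1,\dots,1$ leaves a single function, which proves the proposition.

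There are at most $|\cG|^R$ $j$-trees in $V$. While some probe is nonconstant on at least an $\alpha^2$ fraction of the remaining trees, select it and discard those trees. This takes at most the stated number of steps. Suppose that a nonempty collection $\mathcal A$ remains. We construct a $(j+1)$-tree in $V$, which is a contradiction.

\emph{Case 1: every function is a leaf of at most an $\alpha$ fraction of $\mathcal A$.}
Draw $B$ independent uniform members of $\mathcal A$. Two of them share a leaf with probability at most $\binom B2|\Sigma_j|\alpha\le1/4$. Some probe is nonconstant on more than $\sigma$ of them with probability at most $|\cZ|(B\alpha^2)^{\sigma+1}\le1/4$. If neither event occurs, joining them under a new root gives a $(j+1)$-tree.

\emph{Case 2: some $g_0$ is a leaf of more than an $\alpha$ fraction of $\mathcal A$.}
Draw a uniform member of $\mathcal A$ among those containing $g_0$, and let $g$ be its first leaf other than $g_0$. Then $\pp(g(z)\ne g_0(z))\le\alpha$ for every $z$. Every possible value of $g$ differs from $g_0$ somewhere, and so has probability at most $\alpha$.

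Label the leaves of $\Sigma_{j+1}$ by independent copies of $g$. Two labels coincide with probability at most $R^2\alpha=1/4$. Some probe distinguishes more than $\sigma$ labels from $g_0$ with probability at most $|\cZ|(R\alpha)^{\sigma+1}\le1/4$. If neither event occurs, each probe splits at most $\sigma$ nodes of each length, and we again have a $(j+1)$-tree. \qed

\section{Proof of Proposition \ref{prop:ladder}}\label{app:ladder}

\subsection{Replaying a Ladder}

Let $U$ and $U'$ be finite sets. A \emph{copy} of $U'$ in $U$ is a map $E$ that assigns nonempty, pairwise disjoint sets $E(y)\subseteq U$ to the points $y\in U'$. For $H\subseteq U$ write $H^E=\{y:E(y)\cap H\ne\emptyset\}$.

\begin{definition}
Let $\cH$ and $\cH'$ be families of subsets of $U$ and $U'$. A \emph{disguise} of $\cH'$ in $\cH$ of strength $s$ is a random copy $E$ such that, for every $H\in\cH$, we always have $H^E\in\cH'$, and
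\begin{equation}\label{eq:disguise}
\pp(H^E\ne\emptyset)\le4\,\pp(H^E=U')+2^{-s}.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:replay}
Let $n\ge m+2s+3$, $\eps\in(0,1/2]$, $D=\log(4|\cH(j,n,P)|)$ and $K=\lceil40D/\eps\rceil$. Suppose that $\cH'$ has a disguise of strength $s$ in $\cH(j,m,P)$, and has an $(M,\eps/(20D))$-ladder. Then $\cH(j,n,P)$ has a $(wM,\eps)$-ladder, where $w=1+\lfloor s/\log_2K\rfloor$.
\end{lemma}

\begin{proof}
Append to all points of the random copy a common, independent, uniform \emph{tag} in $\Sigma_j^{n-m}$. Fixing the tag turns a test in $\cH(j,n,P)$ into one in $\cH(j,m,P)$. The tagged copy $E$ is therefore a disguise of strength $s$ in $\cH(j,n,P)$. Write $\pi(H)=\pp(H^E\ne\emptyset)$.

\emph{Regular lists.} Call a list of $N$ copies \emph{regular} if the following holds for every test $H$ such that no copy in the list has $H^E=U'$:
\begin{equation}\label{eq:regular}
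N\pi(H)\le5D,\qquad\text{and at most $10D$ copies in the list have }H^E\ne\emptyset .
\end{equation}
A list of $N\le2^s$ independent copies is regular with probability at least $3/4$. To see this, fix $H$. If $N\pi(H)>5D$, then \eqref{eq:disguise} gives $N\,\pp(H^E=U')\ge(5D-1)/4\ge D$. So some copy has $H^E=U'$, except with probability $e^{-D}$. If $N\pi(H)\le5D$, then a Chernoff bound shows that more than $10D$ copies have $H^E\ne\emptyset$ with probability at most $e^{5(e-1)D-10D}\le e^{-D}$. Now take a union bound over $H$.

\emph{Construction.} There are $w$ phases. Phase $p$ uses a list of $N_p=K^{w-p}\le2^s$ copies, so there are at most $2^{s+1}$ copies in all. Draw the lists in order. Each is an independent sample, conditioned on being regular and on its tags being distinct from one another and from all earlier tags. A tag collision has probability at most $2^s\,2^{s+1}/2^{2s+3}=1/4$. So the conditioning event has probability at least $1/2$, whatever the earlier lists are.

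Independently of the lists, draw $w$ independent ladders $(A_{p,t}^0,A_{p,t}^1)_{t\le M}$ for $\cH'$. Order the pairs $(p,t)$ lexicographically. Half $\beta$ of the new rung $(p,t)$ is
\[
\bigcup_{E\text{ in list }p}\ \bigcup_{y\in A_{p,t}^\beta}E(y).
\]
These sets are nonempty and pairwise disjoint. At time $(p,t)$ the filtration reveals lists $1,\dots,p$, the first $p-1$ ladders, and the filtration of ladder $p$ up to time $t$.

\emph{The future is hidden.} Suppose that $H$ misses half $\beta$ of rung $(p,t)$. Then for every $E$ in list $p$, the test $H^E$ misses the nonempty set $A_{p,t}^\beta$. Hence \eqref{eq:regular} holds for list $p$.

At most $10D$ of these tests $H^E$ are nonempty. Each meets a later rung of ladder $p$ with conditional probability at most $\eps/(20D)$. So $H$ meets a later rung of phase $p$ with conditional probability at most $\eps/2$. The conditional probability that $H$ meets a copy in a later list is at most
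\[
\sum_{p'>p}2N_{p'}\pi(H)\le\frac{4N_p\pi(H)}K\le\frac{20D}K\le\frac\eps2 .\qedhere
\]
\end{proof}

\subsection{Two Disguises}

Both disguises use the following construction. Let $\Gamma$ be a finite abelian group, let $\Sigma$ be an alphabet, and let $m=bk$. Draw independent random injections $e_1,\dots,e_m:\Gamma\to\Sigma$. Independently, draw a uniform partition of $[m]$ into blocks $I_1,\dots,I_k$ of size $b$. For $y\in\Gamma^k$, let
\[
E(y)=\Big\{(e_1(g_1),\dots,e_m(g_m))\ :\ g\in\Gamma^m,\ \sum_{i\in I_l}g_i=y_l\text{ for all }l\Big\}.
\]
This is a copy of $\Gamma^k$ in $\Sigma^m$. If $H=\{u:\sum_i\varphi_i(u_i)<x\}$, then
\begin{equation}\label{eq:conv}
H^E=\Big\{y:\sum_l\psi_l(y_l)<x\Big\},\qquad
\psi_l(\gamma)=\min\Big\{\sum_{i\in I_l}\varphi_i(e_i(g_i)):\sum_{i\in I_l}g_i=\gamma\Big\}.
\end{equation}
Also, $H^E\ne\emptyset$ if and only if $\sum_i\min(\varphi_i\circ e_i)<x$. This event does not depend on the partition.

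\begin{lemma}\label{lem:depth}
Let $b\ge2$, $m=bk$ and $B\ge2mP$. Then $\cH(j,k,P^b)$ has a disguise of strength $s=\lfloor k^{1-1/b}\rfloor$ in $\cH(j+1,m,P)$.
\end{lemma}

\begin{proof}
Take $\Gamma=\Sigma_j$ and $\Sigma=\Sigma_{j+1}$. Let $e_i(g)=(c_i,g)$, with $c_i$ uniform in $\zz_B$. Each $\varphi_i\circ e_i$ is $P$-simple.

We first check that $\psi_l$ is $P^b$-simple. Fix a node $v$ of $\Sigma_j$, and let $\gamma$ range over the leaves below it. Group the terms of the minimum in \eqref{eq:conv} by the prefixes $v_i$ of the $g_i$ that have the same length as $v$. These prefixes sum to $v$. If some $v_i$ is not split by $\varphi_i\circ e_i$, then the rest of $g_i$ can be adjusted at no cost, and the minimum over that group does not depend on $\gamma$. So $\psi_l$ splits $v$ only if $v$ is a sum of $b$ split nodes, one for each $i\in I_l$. There are at most $P^b$ such sums of each length. Applied to the root, the same argument shows that $\psi_l$ is constant if some $\varphi_i\circ e_i$ with $i\in I_l$ is constant.

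Let $Y=\{i:\varphi_i\circ e_i\text{ is nonconstant}\}$. Each $i$ belongs to $Y$ independently with probability at most $P/B$. Hence $\pp(|Y|\ge s)\le(mP/B)^s\le2^{-s}$. Fix injections for which $|Y|<s$ and $H^E\ne\emptyset$. Some block lies inside $Y$ with probability at most $k(s/m)^b\le b^{-b}\le1/2$. Otherwise every $\psi_l$ is constant, so $H^E=\Gamma^k$. This proves \eqref{eq:disguise}.
\end{proof}

On the cube an objective need not have exact ties. The next lemma uses near ties, whose effect on the relevant probabilities is only of second order.

\begin{lemma}\label{lem:pairs}
Let $m=k^2\lceil512\log(2k)\rceil^2$ and $\tau=\lceil\log_2(128\sqrt m)\rceil$. Then $\cH(1,k,P)$ has a disguise of strength $m-1$ in $\cH(1,\tau m,P)$.
\end{lemma}

\begin{proof}
Take $\Gamma=\zz_2$ and $\Sigma=\zz_2^\tau$, and let each $e_i$ be a uniform injection. A test $H$ on $\zz_2^{\tau m}=\Sigma^m$ is defined by a sum of functions $\varphi_i:\Sigma\to\rr$ and a threshold $x$. Every function on $\zz_2$ is $P$-simple, so $H^E\in\cH(1,k,P)$ by \eqref{eq:conv}.

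Let $W=2^\tau$ and $\delta=1/(2\sqrt m)$, so that $\delta W\ge64$. In coordinate $i$, identify $\Sigma$ with $[W]$ in such a way that $\varphi_i$ is nondecreasing. The image of $e_i$ is a uniform pair $u_i<v_i$. Call $i$ \emph{close} if $v_i\le(1+\delta)u_i$. Put $z_i=v_i$ if $i$ is close, and $z_i=u_i$ otherwise.

We have $H^E\ne\emptyset$ exactly when $\sum_i\varphi_i(u_i)<x$. On the other hand,
\begin{equation}\label{eq:full}
\sum_i\varphi_i(z_i)<x\ \text{ and every block has a close coordinate}\quad\Longrightarrow\quad H^E=\Gamma^k.
\end{equation}
Indeed, starting from $(u_i)$, we can obtain any block parities by switching only close coordinates to $v_i$. The resulting value is at most $\sum_i\varphi_i(z_i)$.

\emph{Replacing $u$ by $z$ costs a factor of two.} Fix an integer $1\le t<W$. If $u_i\le t<z_i$, then $u_i\le t<v_i$ and $v_i-u_i\le\delta t$. At most $\delta^2t^2$ pairs satisfy this. At least $\binom{t+1}2\ge t^2/2$ pairs have $u_i\le t$. Hence
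\[
\pp(z_i\le t)\ge(1-2\delta^2)\,\pp(u_i\le t),
\]
and this also holds for $t=0$ and $t=W$. Given the other coordinates, the event that the sum is below $x$ confines coordinate $i$ to an initial segment of $[W]$. Replacing the independent coordinates one at a time, we obtain
\begin{equation}\label{eq:dom}
\pp\Big(\sum_i\varphi_i(z_i)<x\Big)\ge(1-2\delta^2)^m\,\pp(H^E\ne\emptyset)\ge\tfrac12\,\pp(H^E\ne\emptyset).
\end{equation}

\emph{Close coordinates are plentiful given $z$.} We have $\pp(z_i\le W/32)\le\pp(u_i\le W/32)\le1/16$. So, except with probability $2^m16^{-m/2}=2^{-m}$, at least half of the $z_i$ exceed $W/32$. Condition on such a vector $z$.

For a given $t$, at most $W$ pairs yield $z_i=t$, and exactly $\lfloor\delta t/(1+\delta)\rfloor$ of them are close. For $t>W/32$, the latter number is at least $\lfloor\delta W/64\rfloor\ge\delta W/128$. So the coordinates are close independently, with conditional probabilities whose average is at least $\delta/256$.

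Each block is a uniform $b$-subset of $[m]$, where $b=m/k$. By Maclaurin's inequality, it has no close coordinate with probability at most
\[
(1-\delta/256)^{m/k}\le\exp\big(-\sqrt m/(512k)\big)\le1/(2k).
\]
Thus every block has a close coordinate with conditional probability at least $1/2$. By \eqref{eq:full},
\[
\pp\Big(\sum_i\varphi_i(z_i)<x\Big)\le2\,\pp(H^E=\Gamma^k)+2^{-m}.
\]
Together with \eqref{eq:dom}, this gives \eqref{eq:disguise} with $s=m-1$.
\end{proof}

\subsection{The Recursion}

Say that $(j,a)$ is \emph{attainable} if the conclusion of Proposition~\ref{prop:ladder} holds with $r=j$ and exponent $a$. Two distinct points form a $(1,0)$-ladder. So $(1,0)$ is attainable, and bounded values of $n$ can always be handled by increasing $C$.

Encode each symbol by its indicator vector. Tests then become halfspaces in dimension $n|\Sigma_j|$, and Sauer's lemma gives $|\cH(j,n,P)|\le(|\Sigma_j|^n+1)^{n|\Sigma_j|+1}$. Since $B\ge n$, the parameter in Lemma~\ref{lem:replay} satisfies $D\le B^{O(j)}$. For fixed $j$, an application of that lemma therefore multiplies the length by $\Omega(s/\log(B/\eps))$. The smaller error required of the inner ladder changes $\log(B/\eps)$ by only a constant factor.

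\emph{If $(1,a)$ is attainable, then so is $(1,1+a/2)$.} Apply Lemma~\ref{lem:pairs} with $k=\lfloor\sqrt n/\log^2n\rfloor$. For large $n$ we have $\tau m+2m+3=O(n/\log n)\le n$, and the strength is at least $k^2$. Lemma~\ref{lem:replay} gives a ladder of length at least $k^{2+a}/\log^{O(1)}(B/\eps)$, as required. By iteration, $(1,a)$ is attainable for every $a<2$.

\emph{If $(j,a)$ is attainable, then so is $(j+1,a+1-1/b)$ for every integer $b\ge2$.} Let $C$ be the constant for $(j,a)$. Apply Lemma~\ref{lem:depth} with $k=\lfloor n/(b+5)\rfloor$, so that $m+2s+3\le n$. The requirements $B\ge2mP$ and $B\ge(2kP^b)^C$ both hold when $B\ge(2nP)^{bC}$. Lemma~\ref{lem:replay} gives a ladder of length at least $k^{a+1-1/b}/\log^{O(1)}(B/\eps)$.

Applying the second step $r-1$ times, with $b$ large, shows that $(r,a)$ is attainable for every $a<r+1$. \qed

\section{Miscellaneous Proofs}\label{app:misc}

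We use one observation in both proofs. If a family has depth at least $r'\ge1$, then for every polynomial $q$ there are infinitely many $d$ for which $\cG_d$ has no $(r'-1,q(d))$-separator. For $r'=1$ this holds because $|\cG_d|\ge2$. For $r'\ge2$, finitely many exceptions could be absorbed by enlarging $q$.

\subsection{Proof of Theorem \ref{thm:main}}

If $r$ is finite, Theorem~\ref{thm:upper} gives (iii) for every $a>r+1$. Taking $L=0$ gives (i). Taking $L=T$ and using $\reg_T\le T$ gives (ii).

Conversely, suppose that one of the guarantees holds with $a<r+1$. On realizable sequences with $T\ge n^a$, each guarantee bounds the expected number of mistakes by $\sqrt{n^aT}\,\poly(d,\log T)$. Choose a finite $r'\le r$ and exponents $a<a'<a''<r'+1$. Let $n=d^k$ and $T=\lceil n^{a'}\rceil$, with the constant $k$ so large that this bound is $o(T)$ as $d\to\infty$.

Choose $Q=\poly(d)$ to exceed the learner's cost as well as $n$, $T$, $\log|\cZ_d|$ and $\log|\cG_d|$. For infinitely many $d$, Theorem~\ref{thm:lower} applies with parameters $r'$ and $a''$, with $M=T$ and $h=1$. It gives at least $T/3$ expected mistakes on a realizable sequence, a contradiction. \qed

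\subsection{Proof of Corollary \ref{cor:dichotomy}}

Theorem~\ref{thm:upper} with $n=1$ shows that (c) implies (b), and taking $L=0$ shows that (b) implies (a).

Assume (a). By closure under products, every $\cG_d^d$-instance becomes a $\cG_{d'}$-instance with $d'\le\poly(d)$ once the constant and repeated probes are restored. Oracle calls translate at no extra cost. So there is a learner for $\cG_d^d$-instances with cost $\poly(d,T)$ that makes $O(d^{c'}T^{1-c})$ expected mistakes on realizable sequences, for some constant $c'$.

Choose an integer $r>c'/c$ and let $T=d^r$, so that this bound is $o(T)$. If the depth were infinite, Theorem~\ref{thm:lower} with $a=r+1/2$, $M=T$, $h=1$ and $Q=\poly(d)$ would give at least $T/3$ expected mistakes for infinitely many $d$. Hence (c) holds. \qed

\end{document}
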